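# The Exact Price of an Unknown Bandwidth in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $r_n(f)$ be the $L_p$ risk of a kernel estimator of the density $f$ at the best bandwidth. We find the least constant $\Gamma$ for which some estimator has error at most $(\Gamma+o_{\mathbb P}(1))r_n(f)$ for every continuous $f$ with compact support in $\mathbb R^d$. For all $1\le p\le\infty$ and all compactly supported kernels of bounded Hardy–Krause variation, it is the $L_p$ norm of the centering operator $Y\mapsto Y-\mathbb EY$. This norm is 2 for $p=1$ and $p=\infty$, and is 1 only for $p=2$. Hence, for $p\neq2$, no data-driven bandwidth is asymptotically optimal for all such densities. For the uniform norm we also select a bandwidth with factor 3. For $p=1$ and $p=\infty$, bandwidth selection cannot achieve a factor below 3 for all kernels.

**Keywords** Kernel density estimation · Bandwidth selection · Oracle inequalities · Weak laws

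**AMS Subject Classification** Primary 62G07, 62G20; Secondary 60F15

# 1 Introduction and Motivation

We determine how closely a data-driven estimator can match the kernel estimator with the best bandwidth. Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$, with common law $P$ and density $f$. Denote by $\mathcal D$ the set of continuous densities with compact support. Denote by $\mathcal D_0$ the subset of those which vanish outside $[0,1]^d$; it is complete under the uniform distance. A *kernel* is a function $K$ with the following properties.

- (K.1) $K$ vanishes outside a compact subset of $(-1,1)^d$.
- (K.2) $K(x)=\nu(\{t:t\le x\})$ for a finite signed measure $\nu$. Equivalently, $K$ is right-continuous and of bounded Hardy–Krause variation.
- (K.3) $\int K=1$.

With $\mu_n$ the empirical measure and $K_h:=h^{-d}K(\cdot/h)$, set
$$f_{n,h}:=K_h*\mu_n,\qquad Z_{n,h}:=f_{n,h}-K_h*f. \tag{1.1}$$
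Up to scaling, these are the kernels of Deheuvels [7], whose bandwidth is our $h^d$. His Theorem 12.1.1 states that, on a compact rectangle $I$ where $f>0$,
$$\sup_I|Z_{n,h}|=(1+o_{\mathbb P}(1))\Big\{\frac{2\log(h^{-d})}{nh^d}\,\sup_If\int K^2\Big\}^{1/2}, \tag{1.2}$$
uniformly over $h\in[a_n,b_n]$, when $b_n\to0$ and $na_n^d/\log n\to\infty$. Laws of this kind (see also [11]) are proved so that $h$ may be chosen from the data. They do not say how good that choice can be, because the bias is unknown. The benchmark for this question is
$$r_n=r_n(f):=\inf_{h>0}\mathbb E\|f_{n,h}-f\|_p,\qquad 1\le p\le\infty. \tag{1.3}$$

The answer is expressed through the constant
$$\Gamma_p:=\sup\frac{\|Y-\mathbb EY\|_p}{\|Y\|_p}, \tag{1.4}$$
where $Y$ ranges over nonzero real random variables in $L_p$. We have $\Gamma_1=\Gamma_\infty=2$, $\Gamma_2=1$, and $\Gamma_p>1$ for $p\ne2$. For $1<p<\infty$, with $q$ the conjugate exponent, Franchetti [12] and Móri [20] showed that
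$$\Gamma_p=\max_{0\le t\le1}\{t^{p-1}+(1-t)^{p-1}\}^{1/p}\{t^{q-1}+(1-t)^{q-1}\}^{1/q}.$$

An *estimator* is any measurable function $\hat f_n(x)=\hat f_n(x;X_1,\dots,X_n)$. It need not be a density.

**Theorem 1.1** *Assume (K.1)–(K.3), and let $1\le p\le\infty$.*

*(i) There are estimators $\hat f_n$, depending only on $K$ and $p$, such that for every $f\in\mathcal D$,*
$$\|\hat f_n-f\|_p\le(\Gamma_p+o_{\mathbb P}(1))\,r_n(f). \tag{1.5}$$

*(ii) For every sequence of estimators $\hat f_n$, there is a dense $G_\delta$ set of $f\in\mathcal D_0$ such that, for all $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbb P\big(\|\hat f_n-f\|_p>(\Gamma_p-\varepsilon)\,r_n(f)\big)=1. \tag{1.6}$$

A *bandwidth selector* is a positive statistic $H_n=H_n(X_1,\dots,X_n)$. Part (ii) applies in particular to $f_{n,H_n}$. The next theorem gives the worst-case cost of insisting on an estimator of this form.

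**Theorem 1.2**

*(i) Assume (K.1)–(K.3), and let $p=\infty$. There are bandwidth selectors $H_n$ such that for every $f\in\mathcal D$,*
$$\|f_{n,H_n}-f\|_\infty\le(3+o_{\mathbb P}(1))\,r_n(f). \tag{1.7}$$

*(ii) Let $p\in\{1,\infty\}$, $d\ge1$ and $0<\varepsilon<1$. There is a nonnegative, even, $C^\infty$ kernel such that, for every sequence of bandwidth selectors, some $f\in\mathcal D_0$ satisfies*
$$\limsup_{n\to\infty}\mathbb P\big(\|f_{n,H_n}-f\|_p>(3-\varepsilon)\,r_n(f)\big)\ge1-\varepsilon. \tag{1.8}$$

*Remark 1.1*

1°) For $p=2$, Stone [21] proved that cross-validation attains the factor 1 for all bounded densities, under mild conditions on $K$. By Theorem 1.1, no such result holds for any other $p$.

2°) For $p=1$, the factor 1 is attainable under smoothness assumptions [8, 16]. Devroye and Lugosi [9] obtained the factor 3, in expectation, for all densities (see also [10]). Their work left open whether 3 can be replaced by 1, and we know of no earlier answer. Since (1.6) and (1.8) imply lower bounds in expectation, no estimator achieves a factor below 2 for any of our kernels, and 3 is the best selection constant valid for all of them.

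3°) For other norms, oracle inequalities and adaptive rates are due to Goldenshluger and Lepski [15] when $p<\infty$, and to Giné and Nickl [13], Lepski [18] and Maillard [19], among others, when $p=\infty$. These results do not identify the optimal factor.

4°) The closest precedents concern a fixed finite list of densities under total variation loss. There the optimal factors are 2 for arbitrary estimators and 3 for selection; see Bousquet, Kane and Moran [4], and also [3, 6]. We borrow from these works the idea of a perturbation too fine for the sample to detect. In their lower bounds the unfavorable density depends on $n$. Here $f$ is fixed, and the competitors are the kernel estimators.

5°) The upper bounds are asymptotic, and are proved in probability only. The lower bounds concern densities which are merely continuous. For a given kernel and $p=\infty$, we place the best *selection* constant in $[2,3]$, but do not determine it.

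In Sect. 2 we state an oracle inequality which uses a given upper bound for $r_n$, and deduce (1.5) and (1.7) from it. That inequality is proved in Sect. 3. For $p=\infty$, the proof rests on the logarithm in (1.2), which makes the uniform error much larger than the error at a few prescribed points. A small fraction of the sample therefore suffices to compare two estimates at the point where they differ most. The lower bounds are proved in Sect. 4.

# 2 Oracle Inequalities

## 2.1 Main Result

We write $\|\cdot\|$ for $\|\cdot\|_p$. Unless stated otherwise, $n$ is large, and $c,C$ are positive constants which may depend on $d,p,K,f$. Ties are broken by a fixed rule. Set $\ell_n:=1$ if $p<\infty$, and $\ell_n:=\log n$ if $p=\infty$. Set
$$\sigma_n(h):=\Big\{\frac{\ell_n}{nh^d}\Big\}^{1/2},\quad \theta=\theta_n:=(\log\log n)^{-1/(3d+4)},\quad \mathcal R_n:=\{2^{-i}:i\ge0\}\cap[n^{-1/2},1]. \tag{2.1}$$
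A *level* $\rho\in\mathcal R_n$ serves as a tentative upper bound for $r_n$.

**Theorem 2.1** *Assume (K.1)–(K.3). There are estimators $\hat f_{n,\rho}$, $\rho\in\mathcal R_n$, depending only on $K$ and $p$, with the following property. For each $f\in\mathcal D$, there are nonrandom levels $\rho_n^*=O(r_n)$ such that*
$$\max_{\rho\in\mathcal R_n,\ \rho\ge\rho_n^*}\big\{\|\hat f_{n,\rho}-f\|-C\theta\rho\big\}\le(\Gamma_p+o_{\mathbb P}(1))\,r_n. \tag{2.2}$$
*When $p=\infty$, the same holds, with $3$ in place of $\Gamma_p$, for estimators of the form $f_{n,H}$ with $H$ a bandwidth selector.*

## 2.2 The Constant $\Gamma_p$

Set $\psi(u):=|u|^{p-1}\operatorname{sgn}u$. When $p=1$, we allow $\psi(0)$ to be any number in $[-1,1]$.

**Lemma 2.1** *For $p<\infty$, there is a $\lambda\ge1$ such that, for all real $u,v$,*
$$|u-v|^p\le\Gamma_p^p|v|^p+\lambda\,\psi(u)(u-v). \tag{2.3}$$

*Proof* Let $\varphi(y):=|y-1|^p-\Gamma_p^p|y|^p$. By (1.4), $\mathbb E\varphi(Y)\le0$ whenever $\mathbb EY=1$. For $Y$ with two values $a<1<b$, this reads
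$$\varphi(a)/(1-a)\le-\varphi(b)/(b-1).$$
Thus $\lambda:=\sup_{a<1}\varphi(a)/(1-a)$ is finite, $\lambda\ge\varphi(0)=1$, and $\varphi(y)\le\lambda(1-y)$ for all $y$. For $u\ne0$, take $y=v/u$ and multiply by $|u|^p$. For $u=0$ and $p>1$, use $\Gamma_p\ge1$. For $u=0$ and $p=1$, use $\Gamma_1=2$ and $\lambda=1$. ∎

## 2.3 Properties of Kernels

By (K.1)–(K.2), with $\mathbf 1=(1,\dots,1)$,
$$K=\int_{(-1,1)^d}1_{[t,\mathbf 1]}\,d\nu(t). \tag{2.4}$$
Hence $K$ is bounded. Also, for $1\le s<\infty$ and $h,h'\in[n^{-1/d},1]$,
$$\|K-K(\cdot-z)\|_1\le C|z|,\qquad\|K_h-K_{h'}\|_s\le Cn^2|h-h'|^{1/s}. \tag{2.5}$$

We use the relative deviation inequality of Vapnik and Chervonenkis [1, Theorem 5.1] in the following form.

**Fact 2.1** *There is a constant $C_d$ such that, for every law $P$ on $\mathbb R^d$ and every $k\ge2$, with probability at least $1-1/k$, all rectangles $A$ satisfy*
$$|\mu_k(A)-P(A)|\le C_d\big\{(P(A)k^{-1}\log k)^{1/2}+k^{-1}\log k\big\}.$$

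The symmetric difference between a rectangle in $[-1,1]^d$ and its translate by $z$ is a disjoint union of at most $2d$ rectangles of volume at most $C|z|$. So, by (2.4), on the event in Fact 2.1 we have, for all $h>0$ and all $z$,
$$\|Z_{k,h}\|_\infty\le C(s+s^2),\qquad\|Z_{k,h}-Z_{k,h}(\cdot-hz)\|_\infty\le C(|z|^{1/2}s+s^2), \tag{2.6}$$
where $s:=\{\log k/(kh^d)\}^{1/2}$. Likewise, for fixed $h$,
$$\mathbb E\|Z_{n,h}\|\to0\quad\text{uniformly over densities supported in a given bounded set.} \tag{2.7}$$

**Lemma 2.2** *For $f\in\mathcal D$, set $B(h):=\|K_h*f-f\|$. There is an integer $\kappa\ge1$ such that $B(h)\ge c\min(1,h^\kappa)$ for all $h>0$.*

*Proof* Since $\|K_h*f\|_\infty\le Ch^{-d}$, we have $B(h)\ge\|f\|/2$ for $h$ larger than some $h_0$. Choose $\xi_0>0$ such that the Fourier transform of $f$ has modulus at least $1/2$ on $|\xi|\le\xi_0$. For $h\le h_0$, all supports lie in a fixed bounded set, so
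$$B(h)\ge c\|K_h*f-f\|_1\ge c\sup_{|\xi|\le\xi_0h}|1-\widehat K(\xi)|.$$
The Fourier transform $\widehat K$ is analytic and nonconstant. Take for $\kappa$ the degree of the first nonzero Taylor term of $1-\widehat K$. ∎

## 2.4 Proof of Theorems 1.1(i) and 1.2(i)

We choose the level by Lepski's method [17]. Let $\hat\rho$ be the least level $\rho$ such that
$$\|\hat f_{n,\rho'}-\hat f_{n,\rho}\|\le\theta^{1/2}\rho'\quad\text{for all levels }\rho'\ge\rho.$$
The level $1$ always qualifies. Set $\hat f_n:=\hat f_{n,\hat\rho}$.

Let $D$ be the positive part of the left side of (2.2). For $\rho_n^*\le\rho\le\rho'$, we have $\|\hat f_{n,\rho'}-\hat f_{n,\rho}\|\le2D+2C\theta\rho'$. Hence every level at least $\max(\rho_n^*,4D\theta^{-1/2})$ qualifies, and
$$\hat\rho\le\max(\rho_n^*,8D\theta^{-1/2}).$$
If $\hat\rho\ge\rho_n^*$, then $\|\hat f_n-f\|\le D+C\theta\hat\rho$. Otherwise, $\|\hat f_n-\hat f_{n,\rho_n^*}\|\le\theta^{1/2}\rho_n^*$. In both cases,
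$$\|\hat f_n-f\|\le D+C\theta^{1/2}(D+\rho_n^*).$$
This proves (1.5). The rule returns one of the $\hat f_{n,\rho}$, so the second part of Theorem 2.1 gives (1.7). ∎

# 3 Proof of Theorem 2.1

## 3.1 Bounds for the Random Component

We need a rough form of the lower bound in (1.2), uniform in $f$, together with a variance bound. The symmetrization, contraction, Bernstein and Efron–Stein inequalities used below can be found in [2].

**Lemma 3.1** *Suppose that $f\le\Lambda$, that $f$ vanishes outside $[-\Lambda,\Lambda]^d$, and that $f\ge1/\Lambda$ on a cube $I$ of side $1/\Lambda$. The following hold with constants depending on $f$ only through $\Lambda$.*

*(i) Fix $\alpha>0$. For large $n$ and all $h\le n^{-\alpha}$, we have $\mathbb E\|Z_{n,h}\|\ge c_\alpha\min\{1,\sigma_n(h)\}$.*

*(ii) If $h\le1$ and $\sigma_n(h)\le2$, then $\operatorname{Var}\|f_{n,h}-u\|\le C\sigma_n(h)^2h^{d/p}/\ell_n$ for every nonrandom $u\in L_p$.*

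*Proof* (i) Choose a set $A$ of positive measure on which $K$ exceeds a positive constant. Let $x_1,\dots,x_N$ be such that the cubes $x_i+h[-1,1]^d$ are disjoint and lie in $I$. The number $m_i$ of observations in $x_i-hA$ is binomial, with mean at least $2c_0nh^d$ for some $c_0>0$.

Assume first that $c_0nh^d\ge1$. Then $\mathbb P(m_i\ge c_0nh^d)\ge1/2$. So, with probability at least $1/3$, this inequality holds for at least $N/4$ indices. With independent random signs $\epsilon_k$, symmetrization gives
$$\mathbb E\max_i|Z_{n,h}(x_i)|\ge\frac1{2n}\mathbb E\max_i\Big|\sum_k\epsilon_kK_h(x_i-X_k)\Big|-Cn^{-1/2}.$$
Given the sample, these sums involve disjoint sets of signs. By contraction, we may compare them with independent simple random walks. The expected maximal modulus of $N$ such walks at time $k$ is at least $c\min\{k,(k\log2N)^{1/2}\}$. Therefore
$$\mathbb E\max_i|Z_{n,h}(x_i)|\ge c\min\Big\{1,\Big(\frac{\log2N}{nh^d}\Big)^{1/2}\Big\}-Cn^{-1/2}.$$
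The last term is negligible. For $p=\infty$, take $N$ of order $h^{-d}$. For $p<\infty$, take $N=1$, integrate over $x_1$, and use Hölder's inequality.

If $c_0nh^d<1$, increase the sample size to $\lceil1/(c_0h^d)\rceil$ and apply the last display. By Jensen's inequality, this can only decrease $\mathbb E\|Z_{n,h}\|$.

(ii) For $\|\phi\|_q\le1$, set $\zeta_\phi(x):=\int\phi(z)K_h(z-x)\,dz$, so that $|\zeta_\phi|\le\|K_h\|$. With $(X_k')$ an independent copy of the sample, duality and the Efron–Stein inequality give
$$\operatorname{Var}\|f_{n,h}-u\|\le\frac1{n^2}\mathbb E\sup_\phi\sum_k\{\zeta_\phi(X_k)-\zeta_\phi(X_k')\}^2\le\frac{4\|K_h\|}n\,\mathbb E\big\||K_h|*\mu_n\big\|.$$
The last expectation is bounded. For $p<\infty$, this follows from binomial moment bounds. For $p=\infty$, it follows from Bernstein's inequality on $O(h^{-d})$ cubes of side $h$. Finally, $\|K_h\|=Ch^{d/p-d}$. ∎

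## 3.2 Basic Arguments

Set $m:=\lfloor\theta n\rfloor$. Let $\mu'$ be the empirical measure of the first $n-m$ observations, and $\mu''$ that of the last $m$. Set $f'_h:=K_h*\mu'$. Fix $f\in\mathcal D$, and a nonrandom $h^*=h_n^*$ with $\mathbb E\|f_{n,h^*}-f\|\le r_n+1/n$.

**Lemma 3.2** *We have $r_n\to0$ and $h^*\to0$. For some $\beta>0$,*
$$r_n\ge n^{\beta-1/2},\qquad B(h^*)+\sigma_n(h^*)\le Cr_n,\qquad\|f'_{h^*}-f\|\le(1+o_{\mathbb P}(1))r_n. \tag{3.1}$$

*Proof* By (2.7) and the continuity of $f$, $r_n\to0$. By Jensen's inequality, $B(h^*)\le r_n+1/n$, and so $\mathbb E\|Z_{n,h^*}\|\le2(r_n+1/n)$. Lemma 2.2 gives $h^*\to0$.

Let $\alpha:=1/(2\kappa+2d)$. If $h^*>n^{-\alpha}$, Lemma 2.2 gives $r_n+1/n\ge cn^{d\alpha-1/2}$, which exceeds $\sigma_n(h^*)$. If $h^*\le n^{-\alpha}$, Lemma 3.1(i) gives $r_n+1/n\ge c\sigma_n(h^*)\ge cn^{(d\alpha-1)/2}$. This proves the first two claims in (3.1).

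Conditioning on the first $n-m$ observations gives
$$\mathbb E\|f_{n,h^*}-f\|\ge\frac{n-m}n\,\mathbb E\|f'_{h^*}-f\|-\frac mnB(h^*).$$
Hence $\mathbb E\|f'_{h^*}-f\|\le(1+o(1))r_n$. By Lemma 3.1(ii), the variance of this norm is $o(r_n^2)$. ∎

Let $\mathcal H_n$ be the set of multiples of $2^{-\lfloor\log^2n\rfloor}$ in $(0,1]$. Let $h^\circ$ be its largest element not exceeding $h^*$. Then
$$B(h^\circ)+\sigma_n(h^\circ)\le Cr_n,\qquad L:=\|f'_{h^\circ}-f\|\le(1+o_{\mathbb P}(1))r_n. \tag{3.2}$$
This follows from (2.5) and (3.1), except for the bound on $L$ when $p=\infty$. In that case, the rectangles $x-h^\circ[t,\mathbf1]$ and $x-h^*[t,\mathbf1]$ differ by at most $4d$ rectangles of volume at most $1/n$. So (2.4) and Fact 2.1 give $\|f'_{h^\circ}-f'_{h^*}\|_\infty=O_{\mathbb P}(\sigma_n(h^*)^2)=o_{\mathbb P}(r_n)$.

Let $\rho_n^*$ be the least level which is at least $\max\{r_n,\sigma_n(h^\circ)\}$. Then $\rho_n^*=O(r_n)$.

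We now fix a level $\rho$ and discard the bandwidths which are clearly bad, by the device of Goldenshluger and Lepski [15]. Define $h_\rho$ by $\sigma_n(h_\rho)=\rho$. Set
$$R:=\rho\log^2n\ \ (p<\infty),\qquad R:=\rho/\theta\ \ (p=\infty),\qquad T:=Rh_\rho^{-d/p}.$$
Call $h\in\mathcal H_n$ *admissible* if $h\ge h_\rho$ and, for all $h'\in\mathcal H_n$ with $h'\ge h_\rho$,
$$\|K_{h'}*(\mu'-f'_h)\|\le R,\qquad\|K_{h'}*(\mu'-f'_h)\|_\infty\le T.$$
Since $f'_{h'}-f'_h=K_{h'}*(\mu'-f'_h)-K_h*(\mu'-f'_{h'})$, admissible bandwidths $h,h'$ satisfy
$$\|f'_h-f'_{h'}\|\le2R,\qquad\|f'_h-f'_{h'}\|_\infty\le2T. \tag{3.3}$$

With probability tending to one, $L\le2r_n$ and $h^\circ$ is admissible at all levels $\rho\ge\rho_n^*$. Indeed,
$$K_{h'}*(\mu'-f'_{h^\circ})=Z_{n-m,h'}+K_{h'}*(f-f'_{h^\circ}).$$
By (2.6), the first term is uniformly at most $C\rho\log n$ if $p<\infty$, and at most $C\rho$ if $p=\infty$. Its support lies in a fixed bounded set. The second term has $L_p$ norm at most $CL$, and uniform norm at most $Ch_\rho^{-d/p}L$.

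We work on this event, with $\rho\ge\rho_n^*$. Whenever a construction below is undefined, we set $\hat f_{n,\rho}:=f_{n,1}$.

## 3.3 The Case $p<\infty$

Condition on the first subsample, and write $Y_1,\dots,Y_m$ for the second. Let $g_1,\dots,g_N$ be the functions $f'_h$ with $h$ admissible, and let $g_{i^*}=f'_{h^\circ}$. Note that $\log N\le\log^2n$. We combine the weight update of [5] with the principle of defensive forecasting [22].

Set
$$v:=R^{p-1}(T/R)^{(p-2)_+/2},\qquad\eta:=(v\sqrt n\log n)^{-1},\qquad w_{1,i}:=1.$$
At step $k=1,\dots,m$, let $G_k(x)$ be the least minimizer of $y\mapsto\sum_iw_{k,i}|y-g_i(x)|^p$. The functions $\psi_{k,i}:=\psi(G_k-g_i)$ satisfy $\sum_iw_{k,i}\psi_{k,i}\equiv0$. When $p=1$, we choose $\psi(0)$ at each $x$ so that this holds. Define
$$\xi_{k,i}:=\int\psi_{k,i}G_k-\psi_{k,i}(Y_k),\qquad w_{k+1,i}:=w_{k,i}(1+\eta\xi_{k,i}),\qquad\hat f_{n,\rho}:=\frac1m\sum_{k=1}^mG_k.$$

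We first bound $\xi_{k,i}$. Since $G_k$ lies between $\min_jg_j$ and $\max_jg_j$, (3.3) gives $|G_k-g_i|\le2T$. The minimizing property gives $\|G_k-g_j\|\le2R$ for some $j$, and so $\|G_k-g_i\|\le4R$ for all $i$. Consequently,
$$|\psi_{k,i}|\le(2T)^{p-1},\qquad\Big|\int\psi_{k,i}G_k\Big|\le(4R)^{p-1}(\|f\|+5R),\qquad\int\psi_{k,i}^2f\le Cv^2.$$
The last bound uses $|G_k-g_i|\le2T$ if $p\ge2$, and Jensen's inequality if $p<2$.

Now $R\le\log^2n$ and $1\le(T/R)^{p/2}=\sqrt n\,\rho\le\sqrt n$. Writing $\mathbb E_k$ for expectation given the past, we obtain
$$\eta|\xi_{k,i}|\le C/\log n\le\tfrac12,\qquad\mathbb E_k\xi_{k,i}^2\le Cv^2\log^4n. \tag{3.4}$$
Thus the weights stay positive. Their sum stays equal to $N$, because $\sum_iw_{k,i}\xi_{k,i}=0$.

Set $e_k:=\mathbb E_k\xi_{k,i^*}=\int\psi_{k,i^*}(G_k-f)$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, successive conditioning gives
$$\mathbb E\Big[w_{m+1,i^*}^{-1}\exp\sum_k\big(\eta e_k-2\eta^2\mathbb E_k\xi_{k,i^*}^2\big)\Big]\le1.$$
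As $w_{m+1,i^*}\le N$, Markov's inequality and (3.4) show that, with probability at least $1-1/n$,
$$\frac1m\sum_ke_k\le\frac{\log(nN)}{\eta m}+C\eta v^2\log^4n\le\frac{v\log^4n}{\sqrt n}=\rho^p(\log n)^{2p+2}(n\rho^2)^{-1/\max(p,2)}.$$
By (3.1), $n\rho^2\ge n^{2\beta}$, so the right side is at most $(\theta\rho)^p/\lambda$.

Apply (2.3) with $G_k-g_{i^*}$ and $f-g_{i^*}$ as its two arguments, integrate, and average over $k$. By convexity,
$$\|\hat f_{n,\rho}-f\|^p\le\Gamma_p^pL^p+\frac\lambda m\sum_ke_k\le(\Gamma_pL+\theta\rho)^p.$$
A union bound over the $O(\log n)$ levels, together with (3.2), proves (2.2). ∎

## 3.4 The Case $p=\infty$

*Step 1: Smoothing.* Let $V$ be a real Schwartz function with $\widehat V=1$ on $|\xi|\le1/2$ and $\widehat V=0$ on $|\xi|\ge1$. Let $[h]$ be the largest power of 2 not exceeding $h$. With $t:=\theta[h]$ and $V_t:=t^{-d}V(\cdot/t)$, set
$$\tilde f_h:=V_t*f'_h.$$
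We claim that
$$\|\tilde f_{h^\circ}-f'_{h^\circ}\|+\|\tilde f_{h^\circ}-f_{n,h^\circ}\|=o_{\mathbb P}(r_n). \tag{3.5}$$

Take $h=h^\circ$, and define $Wu:=u-V_t*u$ and $W'u:=u-V_{2t}*u$. Then $W'W=W$, and $\|W'K_h\|_1\le C\theta$ by (2.5). Hence
$$\|W(K_h*f)\|=\|(W'K_h)*(Wf)\|\le C\theta\|Wf\|\le C\theta\{\|W(K_h*f)\|+B(h)\}.$$
It follows that $\|W(K_h*f)\|\le C\theta B(h)$. Next, apply (2.6) to each subsample. With probability tending to one, both $\|WZ_{n-m,h}\|$ and $\|f_{n,h}-f'_h\|=(m/n)\|K_h*(\mu''-\mu')\|$ are at most $C\{\theta^{1/2}\sigma_n(h)+\sigma_n(h)^2\}$. By (3.2), this proves (3.5).

*Step 2: A small net.* Consider the $\tilde f_h$ for which $h$ is admissible and $\|\tilde f_h-f'_h\|\le\rho$. By (3.3), their mutual distances are at most $4\rho/\theta$. Let $g_1,\dots,g_N$ be a maximal $\theta\rho$-separated subfamily. With probability tending to one, each level $\rho\ge\rho_n^*$ has an index $i^*$ with
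$$\|g_{i^*}-\tilde f_{h^\circ}\|\le\theta\rho. \tag{3.6}$$
We claim that, uniformly in $\rho$,
$$\log N=o(\theta^{3d+3}\log n). \tag{3.7}$$

On a range where $[h]$ is constant, $\tilde f_h(x)=\int K(z)u(x-hz)\,dz$ with $u=V_t*\mu'$ fixed. This function satisfies $\|u\|\le n^2$, and its spectrum lies in the ball of radius $1/t$. Bernstein's inequality for such functions states that $\|z\cdot\nabla u\|\le(|z|/t)\|u\|$. Therefore
$$\|\partial_h^k\tilde f_h\|\le Cn^2(\sqrt d/t)^k.$$
Take $k:=\lceil4\log n/\log\log n\rceil$. By Taylor's formula, as $h$ runs through an interval of length $t/\sqrt d$, $\tilde f_h$ stays within $Cn^2/k!\le1/n$ of a linear space of dimension at most $k$. By comparison of volumes, such an interval contributes at most $(C\theta^{-2})^k$ of the $g_i$. We need $O(\theta^{-1}\log n)$ intervals. Since $1/\log\log n=\theta^{3d+4}$, (3.7) follows.

*Step 3: Validation.* We adapt the pairwise comparisons of [9, 14, 23]. Partition $\mathbb R^d$ into cubes of side $s:=\theta^3h_\rho$. For $i\ne j$, let $I_{ij}=I_{ji}$ be a cube on which the average of $g_i-g_j$ has the largest modulus. Set
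$$D_i:=\max_{j\ne i}s^{-d}\Big|\int_{I_{ij}}g_i-\mu''(I_{ij})\Big|,$$
with $D_1:=0$ if $N=1$.

The spectrum of $g_i-g_j$ lies in the ball of radius $2/(\theta h_\rho)$. So its oscillation on each cube is at most $C\theta\rho$, and
$$\|g_i-g_j\|\le D_i+D_j+C\theta\rho. \tag{3.8}$$
The cubes $I_{ij}$ depend only on the first subsample. Conditionally on it, Bernstein's inequality for binomial variables gives
$$\mathbb P\big(|\mu''(I_{ij})-P(I_{ij})|>\theta\rho s^d\big)\le2\exp(-cms^d\theta^2\rho^2)\le2\exp(-c\theta^{3d+3}\log n).$$
By (3.7), we may take a union bound over all pairs and all levels. With probability tending to one,
$$D_i\le\|g_i-f\|+\theta\rho\quad\text{for all }i\text{ and }\rho. \tag{3.9}$$

*Step 4: The estimators.* Set
$$\hat f_{n,\rho}:=\min_i(g_i+D_i).$$
By (3.8),
$$g_{i^*}-D_{i^*}-C\theta\rho\le\hat f_{n,\rho}\le g_{i^*}+D_{i^*}.$$
By (3.9), $\|\hat f_{n,\rho}-f\|\le2\|g_{i^*}-f\|+C\theta\rho$. With (3.2), (3.5) and (3.6), this proves (2.2).

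To select a bandwidth, let $(H,j)$ minimize $\|f_{n,h}-g_i\|+D_i$ over $h\in\mathcal H_n$ and $i\le N$. By (3.8) and minimality,
$$\|f_{n,H}-g_{i^*}\|\le\|f_{n,H}-g_j\|+D_j+D_{i^*}+C\theta\rho\le\|f_{n,h^\circ}-g_{i^*}\|+2D_{i^*}+C\theta\rho.$$
By (3.5), (3.6) and (3.9), $\|f_{n,H}-f\|\le3\|g_{i^*}-f\|+C\theta\rho+o_{\mathbb P}(r_n)$, uniformly over $\rho\ge\rho_n^*$. This completes the proof of Theorem 2.1. ∎

# 4 Lower Bounds

## 4.1 Invisible Oscillations

Let $g\in\mathcal D_0$. Let $y$ be a continuous 1-periodic function with mean 1; its norms are taken on $[0,1]$. Let $w$ be continuous, with $|w|\,\|y-1\|_\infty\le g$. For large $\tau$, define $f^\tau\in\mathcal D_0$ by
$$f^\tau(x):=c_\tau\big[g(x)+w(x)\{y(\tau x_1)-1\}\big], \tag{4.1}$$
where $x_1$ is the first coordinate of $x$, and $c_\tau$ is the normalizing constant.

**Lemma 4.1** *As $\tau\to\infty$, we have $c_\tau\to1$, and the following hold.*

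*(i) For every continuous $u$ with compact support,*
$$\|u-f^\tau\|\to\mathcal L(u):=\big\|(u-g+w)(x)-w(x)y(s)\big\|_{L_p(\mathbb R^d\times[0,1])}.$$

*(ii) For fixed $h$, $\limsup_\tau\|K_h*f^\tau-f^\tau\|\le\|K_h*g-g+w\|+\|w\|\,\|y\|$.*

*(iii) Fix $n$ and an estimator $\hat f_n$. If $\mathbb P_g(\liminf_\tau\|\hat f_n-f^\tau\|>b)>1-\varepsilon$, then $\mathbb P_{f^\tau}(\|\hat f_n-f^\tau\|>b)>1-\varepsilon$ for arbitrarily large $\tau$.*

*Proof* Suppose that $F(x,s)$ is continuous, compactly supported in $x$, and 1-periodic in $s$. Then the integral and the supremum of $F(x,\tau x_1)$ tend to those of $F$. This gives $c_\tau\to1$ and (i).

The functions $y(\tau x_1)-1$ tend to zero weak-$*$ in $L_\infty$. The family $\{K_h(x-\cdot)w:x\in\mathbb R^d\}$ is compact in $L_1$. Hence $K_h*f^\tau\to K_h*g$ uniformly, and (ii) follows from (i).

For (iii), choose $\tau_0$ such that $E:=\{\inf_{\tau\ge\tau_0}\|\hat f_n-f^\tau\|>b\}$ has $\mathbb P_g(E)>1-\varepsilon$. For almost every $(x^1,\dots,x^n)$, the first coordinates are rationally independent. Weyl's equidistribution theorem then gives
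$$\frac1A\int_A^{2A}\prod_{k=1}^nf^\tau(x^k)\,d\tau\to\prod_{k=1}^ng(x^k)\qquad(A\to\infty).$$
By Scheffé's lemma, the average of $\mathbb P_{f^\tau}(E)$ over $[A,2A]$ tends to $\mathbb P_g(E)$. ∎

We pass to a single density by a category argument. Given the estimators, set, for $a>0$,
$$\mathcal O_n(a,\varepsilon):=\{f\in\mathcal D_0:\mathbb P_f(\|\hat f_n-f\|>a\,r_n(f))>1-\varepsilon\}.$$
This set is open. Indeed, the law of the sample is continuous in $f$ for total variation, and $r_n$ is upper semicontinuous, being an infimum of continuous functions.

## 4.2 Proof of Theorem 1.1(ii)

We show that $\bigcup_{n\ge n_0}\mathcal O_n(\Gamma_p-\varepsilon,\varepsilon)$ is dense, for all $n_0$ and $0<\varepsilon<1$. The result then follows from Baire's theorem, on intersecting over $n_0\ge2$ with $\varepsilon=1/n_0$.

Choose $y$ as in Sect. 4.1, with
$$a:=\|y-1\|\ge(\Gamma_p-\varepsilon/2)\|y\|.$$
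For $p<\infty$, this is possible by (1.4) and approximation in $L_p[0,1]$. For $p=\infty$, rescale a function with range $[-1,1]$ and mean close to 1.

Fix $g_0\in\mathcal D_0$ and an integer $J>1/\varepsilon$. Choose a nonzero continuous $\chi$, symmetric about a point $x^0$, with $0\le\chi\le g_0$. For a small $\gamma>0$ and $j=1,\dots,J$, we define
$$w_j(x):=\gamma^j\chi(x)\sin\{\omega_j(x_1-x_1^0)\},\qquad g_j:=g_{j-1}+w_j,$$
as follows. First choose $h_j\le1$ with $\|K_{h_j}*g_{j-1}-g_{j-1}\|\le\gamma^{j+1}$. Then choose $\omega_j$ so large that $\|K_{h_j}*w_j\|\le\gamma^{j+1}$ and $s_j:=\|w_j\|\ge\gamma^j\|\chi\|/2$.

Each $w_j$ has integral zero, so $g:=g_J\in\mathcal D_0$. With $C$ independent of $\gamma$,
$$\|K_{h_j}*g-g+w_j\|\le C\gamma s_j.$$
Let $f_j^\tau$ be given by (4.1) with $w=w_j$. For large $\tau$, it is within $C\gamma$ of $g_0$ in the uniform norm. By (2.7) and Lemma 4.1(ii), we can fix $n\ge n_0$ such that, for all $j$,
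$$\limsup_\tau r_n(f_j^\tau)\le(\|y\|+C\gamma)s_j. \tag{4.2}$$

For small $\gamma$, the intervals $[\varepsilon s_j/4,2as_j]$ are disjoint. So, for some $j$, the quantity $\|\hat f_n-g\|$ lies outside the $j$th interval with $\mathbb P_g$-probability greater than $1-\varepsilon$. Since $\|f_j^\tau-g\|\to as_j$, on this event we have
$$\liminf_\tau\|\hat f_n-f_j^\tau\|>(a-\varepsilon/4)s_j.$$
As $\|y\|\ge1$, for small $\gamma$ we also have $a-\varepsilon/4>(\Gamma_p-\varepsilon)(\|y\|+C\gamma)$. By (4.2) and Lemma 4.1(iii), $f_j^\tau\in\mathcal O_n(\Gamma_p-\varepsilon,\varepsilon)$ for arbitrarily large $\tau$. Since $\gamma$ is arbitrarily small, density follows. ∎

## 4.3 Proof of Theorem 1.2(ii)

We build a kernel which can reproduce any $J-1$ of $J$ given frequencies, but can reproduce all $J$ only at bandwidths where the noise is too large. Set $J:=\lceil48/\varepsilon^2\rceil$ and $\gamma:=\varepsilon/(40J)$. We choose a large $Q$, and then a large $M$. Both depend only on $\varepsilon$, $p$ and $d$.

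*Step 1: The kernel.* Let $Q_1,\dots,Q_J$ be distinct primes in $[Q,2Q]$. Set $\Pi:=\prod_kQ_k$ and $N:=\lfloor\Pi/(2Q)\rfloor$. Fix a nonnegative, even, $C^\infty$ kernel $\phi$. Define
$$K(x):=c_M\,\phi(x)\sum_{|l|<N}(1-|l|/N)e^{ilMx_1},$$
where $c_M\to1$ is the normalizing constant. The sum is a Fejér kernel, so $K\ge0$, and $\|K\|_\infty$ is bounded as $M\to\infty$. With $\Phi(\omega):=\int\phi(z)\cos(\omega z_1)\,dz$, set
$$a_k(u):=\int K(z)\cos(Muz_1/Q_k)\,dz=c_M\sum_{|l|<N}(1-|l|/N)\,\Phi\big(M(u/Q_k-l)\big).$$
Then $|a_k|\le1$. For large $Q$ and $M$,
$$|a_j(\Pi/Q_j)|\le\gamma,\qquad a_k(\Pi/Q_j)\ge1-\gamma\quad(k\ne j), \tag{4.3}$$
$$\min_ka_k(u)\le\gamma\quad\text{for all }u\ge M^{-1/2}. \tag{4.4}$$

For (4.3), note that $\Pi/Q_j^2$ is not an integer, while $\Pi/(Q_jQ_k)$ is an integer at most $3N/Q$. If (4.4) fails, each $u/Q_k$ is within $M^{-3/4}$ of an integer $l_k$ with $|l_k|<N$. The integers $l_kQ_k$ are then equal and positive. They are therefore multiples of $\Pi$, which forces $l_k\ge N$, a contradiction.

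*Step 2: The densities.* Let $I:=[1/4,3/4]^d$, and consider the nonempty open set
$$\mathcal U:=\{f\in\mathcal D_0:\max f<2,\ \min_If>1/2\}.$$
Fix a Lipschitz $g_0\in\mathcal U$; such densities are dense in $\mathcal U$. We show that, for $\hat f_n=f_{n,H_n}$, the distance from $g_0$ to $\mathcal O_n(3-\varepsilon,\varepsilon)$ tends to zero. Baire's theorem in $\mathcal U$ then gives (1.8).

Let $\mathbb T:=\mathbb R/(2\pi\Pi\mathbb Z)$, with its uniform probability. On $\mathbb R^d\times\mathbb T$, set $W_k(x,v):=\chi_k(x)\sin(v/Q_k)$. Here $\chi_k\ge0$ is smooth, supported in $I$, and normalized so that $\|W_k\|=1$. We take the $\chi_k$ with disjoint supports if $p=1$, and all equal if $p=\infty$. Then
$$\Big\|W_j-\sum_{k\ne j}W_k\Big\|>J-\gamma.$$
For $p=\infty$, this follows from the Chinese remainder theorem, with $v\in2\pi\mathbb Z$ and $Q$ large. By duality, there is a smooth $U_j$, supported in $I\times\mathbb T$ and odd in $v$, such that $\|U_j\|_q<1$ and
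$$\langle U_j,W_j\rangle\in[1-\gamma,1],\qquad-\langle U_j,W_k\rangle\in[1-\gamma,1]\quad(k\ne j). \tag{4.5}$$
Here $\langle\cdot,\cdot\rangle$ denotes the integral of the product.

Set $t:=n^{-1/(d+1)}$ and $\delta:=M^{d/16}\sigma_n(t)$, so that $\delta\to0$ and $t=o(\delta)$. Define
$$w_k(x):=\delta W_k(x,Mx_1/t),\qquad\Psi_j(x):=U_j(x,Mx_1/t),\qquad g:=\bar c_ng_0+\sum_kw_k,$$
where $\bar c_n\to1$ normalizes $g$. As $n\to\infty$, the norms and pairings of $w_k/\delta$ and $\Psi_j$ tend to those of $W_k$ and $U_j$. Since $K$ is even, one integration by parts gives
$$\sup_{h>0}\|K_h*w_k-a_k(h/t)w_k\|_\infty=O(\delta t). \tag{4.6}$$

Choose $y$ as in Sect. 4.1, as follows. If $p=1$, take $y\ge0$, vanishing outside a subset of $[0,1]$ of measure $\gamma$. If $p=\infty$, take $y$ with range $[-1-\gamma,1+\gamma]$. Let $f_j^\tau$ and $\mathcal L_j$ correspond to $w=w_j$. For large $n$ and $\tau$, the densities $g$ and $f_j^\tau$ lie in $\mathcal U$, within $O(\delta)$ of $g_0$.

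*Step 3: The best bandwidth.* Let $F$ be a fixed Lipschitz function supported in $[-1,1]^d$, and let $h$ be a fixed multiple of $t$. For large $n$ and all densities in $\mathcal U$,
$$\mathbb E\|F_h*(\mu_n-P)\|\le C_d\|F\|_\infty\,\sigma_n(h). \tag{4.7}$$
For $p=1$, this follows from the Cauchy–Schwarz inequality. For $p=\infty$, apply Bernstein's inequality on a grid of mesh $n^{-3}$.

For $F=K$, $h=t\Pi/Q_j$ and $M$ large, the right side of (4.7) is at most $\gamma\delta$. By (4.3), (4.6) and Lemma 4.1(ii),
$$\limsup_\tau r_n(f_j^\tau)\le\{1+(J+3)\gamma\}\delta. \tag{4.8}$$

*Step 4: Small bandwidths.* From now on, the sample has density $g$. Set $s:=tM^{-1/4}$ and $\zeta:=\phi_s*(\mu_n-P)$, so that $\sigma_n(s)=M^{d/16}\delta$. By Lemma 3.1, (4.7) and Markov's inequality, with probability at least $1-\varepsilon/3-o(1)$,
$$\|\zeta\|\ge c\sigma_n(s),\qquad\sum_l\|\partial_l\zeta\|\le C\sigma_n(s)/(\varepsilon s),$$
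where $c,C$ depend only on $\phi,d,p$.

On this event, for large $M$, all $h\le tM^{-1/2}$ and all $j$,
$$\begin{aligned}\mathcal L_j(f_{n,h})&\ge\|f_{n,h}-g\|\ge\|\phi_s*(f_{n,h}-g)\|\ge\|K_h*\zeta\|-\|K_h*g-g\|\\&\ge(c-C\varepsilon^{-1}M^{-1/4})M^{d/16}\delta-(2J+1)\delta>3\delta.\end{aligned} \tag{4.9}$$
The first inequality is Jensen's, applied in the periodic variable.

*Step 5: The other bandwidths.* For real $e,w$, the norm of $e-wy(\cdot)$ on $[0,1]$ is at least $(1-2\gamma)|e|+|w|$. Hence
$$\mathcal L_j(u)\ge(1-2\gamma)\langle\Psi_j,u-g+w_j\rangle+\langle\Psi_j,w_j\rangle. \tag{4.10}$$
Since $U_j$ has mean zero in $v$, and the functions $K_h*g_0-g_0$ are uniformly bounded and Lipschitz, we have $\sup_h|\langle\Psi_j,K_h*g_0-g_0\rangle|=O(t)$. By Hoeffding's inequality on a grid of polynomial size,
$$\sup_h|\langle\Psi_j,Z_{n,h}\rangle|\le\sup_z\Big|\int\Psi_j(x+z)\,d(\mu_n-P)(x)\Big|=O_{\mathbb P}\big(\sqrt{n^{-1}\log n}\big)=o_{\mathbb P}(\delta).$$

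Write $a_k=a_k(H_n/t)$, and set
$$S:=\sum_k(1-a_k),\qquad b_j:=a_j+\sum_{k\ne j}(1-a_k)=1+S-2(1-a_j).$$
The preceding estimates, (4.5) and (4.6) give
$$\langle\Psi_j,f_{n,H_n}-g+w_j\rangle\ge(b_j-2J\gamma-o_{\mathbb P}(1))\,\delta. \tag{4.11}$$

If $H_n\ge tM^{-1/2}$, then $S\ge1-\gamma$ by (4.4). The number of indices with $b_j<2-\varepsilon/4$ is then at most
$$\frac{2S}{S-1+\varepsilon/4}\le\frac{16}\varepsilon.$$
Thus, for some nonrandom $j$, the event $\{H_n\ge tM^{-1/2},\ b_j<2-\varepsilon/4\}$ has probability at most $16/(\varepsilon J)\le\varepsilon/3$. For this $j$, (4.9)–(4.11) yield
$$\mathbb P_g\big(\mathcal L_j(f_{n,H_n})>(3-\varepsilon/2)\delta\big)\ge1-2\varepsilon/3-o(1).$$

Finally, $3-\varepsilon/2>(3-\varepsilon)\{1+(J+3)\gamma\}$. By (4.8) and Lemma 4.1, $f_j^\tau\in\mathcal O_n(3-\varepsilon,\varepsilon)$ for arbitrarily large $\tau$. This density is within $O(\delta)$ of $g_0$, as required. ∎
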